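\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pred}{pred}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\artanh}{artanh}

\title{When Output Regularization Is Globally Robust to Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalizing the outputs of a classifier is a common defense against label
noise. Shoham, Avidor and Israel showed that such a penalty makes a loss
asymptotically robust as its coefficient grows. Their theorem is local, gives
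no rate, and needs a rank condition that fails for neural networks. In this
work we prove a global theorem. If the regularizer grows subquadratically and
dominates the loss, then asymptotical robustness holds for every data
distribution and every scale invariant family of models, including ReLU
networks of any depth. The normalized excess risk caused by the noise, summed
over all large dyadic values of the coefficient, is at most a constant that
depends on neither the distribution nor the family. This bound is optimal, and
neither growth condition can be dropped. In particular, cross entropy with
label smoothing is always asymptotically robust, while cross entropy with the
entropy penalty is not.
\end{abstract}

\section{Introduction}

Large training sets almost always contain wrong labels, and one would like to
know which training objectives are unaffected by them. We study this question
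for uniform label noise, at the level of the population risk.

\paragraph{The Robust Loss Approach:}
A loss is robust if its minimizers on noisy data predict as its minimizers on
clean data do. Symmetric losses are robust for every family of models
\citep{ghosh,rooyen}. The usual convex margin losses are not, even for linear
models \citep{long10}.

\paragraph{Output Regularization and Confidence Penalty:}
In practice one often keeps the cross entropy (CE) loss and adds a penalty on
the outputs, such as label smoothing or entropy \citep{pereyra,lukasik}.
\citet{shoham} explained the benefit as follows. A strong penalty keeps the
outputs near zero, where the loss is almost linear and the penalty almost
quadratic, and this limiting pair is robust. They proved this near a parameter
at which the model vanishes and its Jacobian has full rank.

The main contribution of this work is Theorem~\ref{thm:main}, which makes this
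result global and quantitative and removes all assumptions on the
parametrization. The price is a growth condition on the loss and the penalty.
We also identify the limit classifier (Theorem~\ref{thm:limit}), show that the
bound is optimal (Theorem~\ref{thm:sharp}), and show that the global statement
is false without the growth condition (Theorems~\ref{thm:needed}
and~\ref{thm:entropy}).

\section{Notations and Preliminaries}

The input is $X$ and the clean label is $Y\in[C]=\{1,\dots,C\}$. Given $(X,Y)$,
the noisy label $\bar Y$ equals $Y$ with probability $1-\rho$ and is otherwise
uniform on the other classes. We fix $0<\rho<\frac{C-1}{C}$ and put
$a=1-\frac{\rho C}{C-1}\in(0,1)$, so that
\begin{equation}\label{eq:noise}
P(\bar Y=i\mid X,Y)=a\,\mathbf 1\{i=Y\}+(1-a)/C .
\end{equation}

Outputs lie in $V=\R^C$ or in $V=V_0:=\{z\in\R^C:\sum_iz_i=0\}$, with Euclidean
norm $|\cdot|$. The prediction $\pred(z)$ is the first index of a largest
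coordinate. We write $L^2$ for the square integrable $V$-valued functions of
$X$. A nonempty family $\calZ\subseteq L^2$ is \emph{scale invariant} if
$tZ\in\calZ$ for all $Z\in\calZ$ and $t\ge0$. Networks with a linear last layer
and square integrable outputs form such a family.

A loss $l:V\times[C]\to\R$ and a regularizer $g:V\to\R$ are always continuous
and normalized by $l(0,y)=g(0)=0$, and $g(z)>0$ for $z\ne0$. As in
\citep{shoham} we work with $l_\alpha=\alpha l+g$, so the regularization
coefficient is $1/\alpha$. The clean and noisy risks are
$J_\alpha(Z)=\E[l_\alpha(Z,Y)]$ and $\bar J_\alpha(Z)=\E[l_\alpha(Z,\bar Y)]$.
The \emph{normalized excess risks} are
\[
R_\alpha(Z)=\frac{J_\alpha(Z)-\inf_{\calZ}J_\alpha}{\alpha^2},\qquad
\bar R_\alpha(Z)=\frac{\bar J_\alpha(Z)-\inf_{\calZ}\bar J_\alpha}{(a\alpha)^2}.
\]
We write $I_j=(2^{-j-1},2^{-j}]$, and refer to the following conditions.
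\begin{itemize}
\item[(A1)] As $z\to0$, $l(z,y)=\langle d_y,z\rangle+o(|z|)$ and
$g(z)=q(z)+o(|z|^2)$, where $d_y\in V$ and $q$ is a positive definite quadratic
form.
\item[(A2)] $\sum_yd_y=0$.
\item[(A3)] For some $\gamma\in[0,2)$ and $A\ge1$, and all $|z|\ge1$,
\[
A^{-1}|z|^\gamma\le g(z)\le A|z|^\gamma,\qquad |l(z,y)|\le A|z|^\gamma .
\]
\item[(A4)] For some $\nu\in(0,1]$ the remainders in (A1) are $O(|z|^{1+\nu})$
and $O(|z|^{2+\nu})$.
\end{itemize}
None of them involves the data or the models.

\section{Related Work}

\paragraph{Symmetric Loss Functions:}
A loss is symmetric if $\sum_yl(z,y)$ is constant \citep{ghosh}. Thus (A2) says
that the linearization of $l$ is symmetric. The basic example is the
multi-category unhinged (MUH) loss $\frac1C\sum_iz_i-z_y$ of \citep{shoham},
which extends the binary loss of \citet{rooyen}. \citet{lemire} characterize it
among convex symmetric losses. For a smooth loss whose linearization is MUH,
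they also bound the excess MUH risk of its minimizer, assuming bounded inputs
and bounded weights.

\paragraph{Asymptotical Robustness:}
The closest result is Theorem~2 of \citet{shoham}. It concerns minimizers of
$l_\alpha$ that converge to a parameter $\theta_0$ with $Z(\theta_0)=0$, and
shows that their normalized outputs approach those of local minimizers of a
robust loss. It assumes that the linearization of $l$ is MUH, that $Z(\theta)$
is twice differentiable, and that $\E[\nabla Z^T\nabla Z]\succ0$. The last
condition fails at every such $\theta_0$ for a network $Uh_\eta(X)+c$ with
trainable hidden parameters $\eta$. Indeed, the derivative in the direction
$(U,c,0)$ is $Z(\theta_0)=0$, and if $(U,c)=0$ then the derivatives in $\eta$
vanish. Their global result, Theorem~3, is for linear models and convex losses.

\paragraph{Mitigation of Label Noise at a Fixed Coefficient:}
\citet{patrini} bound the risk gap caused by noise for linear models and
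linear-odd losses. \citet{wei} study how the best smoothing rate depends on the
noise rate. \citet{beck} show that for linear models on Gaussian data, convex
logit penalties give Fisher's discriminant whatever their strength. Robustness
does not by itself imply accuracy \citep{long22}, and our upper bounds only
compare noisy training with clean training.

\paragraph{Variational Methods:}
We control concentration through the increments of a bounded optimal value, in
the spirit of the monotonicity trick of \citet{struwe}. The choice of a shell of
small mass in Lemma~\ref{lem:tail} is standard in concentration compactness
\citep{lions}, and the proof of Theorem~\ref{thm:limit} follows the usual
pattern of $\Gamma$-convergence \citep{dalmaso}. The examples use inputs with
large outputs to move a minimizer, as do \citet{long10}.

\section{The Linearized Loss}

Assume (A1) and (A2), and let
\[
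\hat l(z,y)=\langle d_y,z\rangle+q(z),\qquad Q(W)=\E[\hat l(W,Y)] .
\]
The next lemma is Theorem~1 of \citep{shoham}, written for general $d_y$.

\begin{lem}\label{lem:quad}
On a scale invariant family, $aW$ minimizes the noisy risk of $\hat l$ if and
only if $W$ minimizes $Q$.
\end{lem}
\begin{proof}
By \eqref{eq:noise} and (A2), $\E[d_{\bar Y}\mid X]=a\E[d_Y\mid X]$. Hence
$\E[\hat l(aW,\bar Y)]=a^2Q(W)$.
\end{proof}

For a fixed bounded $W$, both $J_\alpha(\alpha W)/\alpha^2$ and
$\bar J_\alpha(a\alpha W)/(a\alpha)^2$ tend to $Q(W)$. This explains our
normalization. Under (A3), as soon as some $W\in\calZ$ has $Q(W)<0$, the total
gain of training over the zero model is of exact order $\alpha^2$ (see
Lemma~\ref{lem:point}(a) and \eqref{eq:limsup}). So $R_\alpha\to0$ says that a
vanishing fraction of this gain is lost.

The convergence to $Q$ is not uniform in $W$. A model can have outputs of order
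$1$ on a set of probability $\alpha^2$. Such a \emph{spike} changes the
normalized risk by a constant, and Taylor's theorem says nothing about it. A few
ReLU units suffice to produce spikes, so a global theorem has to show that
minimizers avoid them.

\section{Global Asymptotical Robustness}

Here is the idea in the simplest case. Take labels $\pm1$, a scalar output
$\zeta$, $l=-y\zeta$ and $g=\log\cosh\zeta$. The rescaled clean and noisy risks
are $\E[t^{-2}g(tW)-YW]$ at $t=\alpha$ and $t=a\alpha$. This expression is
nonincreasing in $t$. If $v(t)$ is its infimum, the clean excess risk of a noisy
minimizer is therefore at most $v(a\alpha)-v(\alpha)$, and these differences
telescope. In general there is no monotonicity, not even for label smoothing
with three classes. We recover it on average, by testing a minimizer at all
coarser scales with slowly decaying weights.

Minimizers need not exist or be unique, so we use approximate ones.

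\begin{defn}\label{def:robust}
The loss $l_\alpha$ is \emph{globally asymptotically robust} on $\calZ$ if,
whenever $\alpha_n\to0$ and $\bar Z_n\in\calZ$ satisfy
$\bar R_{\alpha_n}(\bar Z_n)\to0$, there are $Z_n\in\calZ$ with
$R_{\alpha_n}(Z_n)\to0$ and $P(\pred(Z_n)\ne\pred(\bar Z_n))\to0$.
\end{defn}

Our main theorem shows that one can take $Z_n=\bar Z_n/a$, whose predictions are
exactly those of $\bar Z_n$.

\begin{thm}\label{thm:main}
Assume (A1)--(A3). The following hold for every distribution of $(X,Y)$ and
every scale invariant $\calZ$, with $K$ and $j_0$ depending only on $l$, $g$ and
$\rho$.
\begin{enumerate}
\item[(i)] If $\alpha_n\to0$ and $\bar Z_n\in\calZ$, then
$\bar R_{\alpha_n}(\bar Z_n)\to0$ if and only if
$R_{\alpha_n}(\bar Z_n/a)\to0$. In particular, $l_\alpha$ is globally
asymptotically robust on $\calZ$.
\item[(ii)] If (A4) holds, then for all $\alpha_j\in I_j$ and $\bar Z_j\in\calZ$,
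\[
\sum_{j\ge j_0}R_{\alpha_j}(\bar Z_j/a)\le
K\Big(1+\sum_{j\ge j_0}\bar R_{\alpha_j}(\bar Z_j)\Big).
\]
\item[(iii)] If (A4) holds and $\calZ$ is convex, then for all $\alpha_j\in I_j$
and $Z_j,\bar Z_j\in\calZ$,
\[
\sum_{j\ge j_0}\E\min\Big\{1,\Big|\frac{\bar Z_j}{a\alpha_j}
-\frac{Z_j}{\alpha_j}\Big|^2\Big\}\le
K\Big(1+\sum_{j\ge j_0}\big[\bar R_{\alpha_j}(\bar Z_j)+R_{\alpha_j}(Z_j)\big]\Big).
\]
\end{enumerate}
\end{thm}

By (ii), at most $K/\eps$ of the intervals $I_j$, $j\ge j_0$, contain an $\alpha$
at which some noisy minimizer $\bar Z$ has $R_\alpha(\bar Z/a)>\eps$. This count
is independent of the depth, the width, the input dimension and the data.

We next identify the limit. Let $\varphi(z)=\min\{|z|^2,|z|^\gamma\}$, and let
$\calZ^\star$ consist of the $W\in L^2$ with $\inf_{Z\in\calZ}\E\varphi(Z-W)=0$.
This closure of $\calZ$ is scale invariant, so Lemma~\ref{lem:quad} applies to
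it. Let $\mathcal M$ be the set of minimizers of $Q$ on $\calZ^\star$.

\begin{thm}\label{thm:limit}
Assume (A1)--(A3), let $\calZ$ be scale invariant and let $\alpha_n\to0$. Let
$W_n\in\calZ$ satisfy $\bar R_{\alpha_n}(a\alpha_nW_n)\to0$ or
$R_{\alpha_n}(\alpha_nW_n)\to0$.
\begin{enumerate}
\item[(i)] Every subsequential limit of $W_n$ in probability belongs to
$\mathcal M$.
\item[(ii)] If $\calZ$ is convex, then $\mathcal M$ is a single point $W^\star$
and $W_n\to W^\star$ in probability.
\item[(iii)] If $\calZ$ spans a finite dimensional space, then the $L^2$ distance
from $W_n$ to $\mathcal M$ tends to $0$.
\end{enumerate}
\end{thm}

For linear classifiers with $W^\star\ne0$, the normalized outputs thus converge
in $L^2$ to those of a robust loss. Under (A3), this gives the conclusion of
\citep[Theorem~3]{shoham} without convexity of the loss.

The following theorem shows that (A2) is the exact condition on the gradients,
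and that $2$ is the exact threshold for $\gamma$.

\begin{thm}\label{thm:needed}
In each of the following cases there are a distribution and a scale invariant
family on which $l_\alpha$ is not globally asymptotically robust.
\begin{enumerate}
\item[(i)] $(l,g)$ is any pair satisfying (A1) and (A3), the $d_y$ are not all
equal, and $\sum_yd_y\ne0$.
\item[(ii)] $C=2$, $V=V_0$, $l$ is the MUH loss, $\gamma\ge2$ is given, and $g$
is a suitable smooth strongly convex regularizer comparable to $|z|^\gamma$ on
$|z|\ge1$.
\end{enumerate}
\end{thm}

When spikes are harmless or excluded, a Taylor estimate gives a rate at every
small $\alpha$ without (A3).

\begin{prop}\label{prop:rate}
Assume (A1), (A2) and $|l(z,y)-\langle d_y,z\rangle|\le A|z|^2$ on $V$. Let
$\calZ$ be scale invariant. Suppose that either $g=q$, in which case put
$\kappa=1$, or else that $l$ is bounded below, $g\ge A^{-1}\min\{1,|z|^2\}$,
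$|g-q|\le A|z|^3$, and $\|Z\|_{L^3}\le\kappa\|Z\|_{L^2}$ on $\calZ$ for some
$\kappa\ge1$. There is $K=K(l,g,\rho)$ such that
\[
R_\alpha(\bar Z/a)\le\bar R_\alpha(\bar Z)+K\kappa^3\alpha
\]
whenever $\bar Z\in\calZ$, $\bar R_\alpha(\bar Z)\le1$ and $K\kappa^3\alpha\le1$.
\end{prop}

\section{Softmax Cross Entropy}

Subtracting the mean coordinate changes neither the softmax nor the prediction,
and preserves scale invariance. So we take $V=V_0$ and put
\[
\psi(z)=\log\Big(\frac1C\sum_ie^{z_i}\Big).
\]
The normalized CE loss is $\psi(z)-z_y$. Any loss that is differentiable at $0$
and invariant under relabeling of the classes satisfies (A2), because
$\sum_yd_y$ is then a vector of $V_0$ with equal coordinates.

\paragraph{Label Smoothing:}
The regularizer is $\mathrm{KL}(\mathrm{unif}\,\|\softmax(z))=\psi(z)$. It is
positive away from $0$ by Jensen's inequality, it equals $|z|^2/(2C)+O(|z|^3)$
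near $0$, and it is within $\log C$ of $\max_iz_i$, which is comparable to $|z|$
on $V_0$. So (A1)--(A4) hold with $\gamma=1$.

\begin{cor}
Theorems~\ref{thm:main} and~\ref{thm:limit} hold for CE with label smoothing, for
any number of classes.
\end{cor}

Theorem~\ref{thm:main}(ii) says that the effect of noise is summable over the
scales. Conversely, every summable sequence is a lower bound for this effect in
some problem, up to a constant factor.

\begin{thm}\label{thm:sharp}
Consider CE with label smoothing and $C=2$. There are $c_1>0$ and $j_1$,
depending only on $\rho$, with the following property. For any $p_j>0$ with
$\sum_{j\ge1}p_j=1$ there are a distribution and a closed linear space $\calZ$
such that, for all $j\ge j_1$ and $\alpha=2^{-j}$, the clean and noisy risks have
unique minimizers $Z_j$ and $\bar Z_j$, and
\begin{enumerate}
\item[(i)] $P(\pred(Z_j)=Y)-P(\pred(\bar Z_j)=Y)\ge c_1p_j$;
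\item[(ii)] every $Z\in\calZ$ with the same predictions as $\bar Z_j$ has
$R_\alpha(Z)\ge c_1p_j$.
\end{enumerate}
\end{thm}

In particular no rate $\delta(\alpha)\to0$ is valid for all problems, even with a
problem dependent constant: choose $p_j$ with $\limsup_jp_j/\delta(2^{-j})=\infty$.

\paragraph{The Entropy Penalty:}
The regularizer $\mathrm{KL}(\softmax(z)\,\|\,\mathrm{unif})$ has the same
quadratic part as $\psi$. It is bounded, and bounded away from zero on $|z|\ge1$,
so $\gamma=0$. Theorem~\ref{thm:main} therefore covers it with bounded losses such
as the mean absolute error $2(1-\softmax(z)_y)$. With CE,
Proposition~\ref{prop:rate} covers it under the moment condition. A local
analysis cannot tell the two penalties apart, and \citep{shoham} treats them
together. Globally they differ.

\begin{thm}\label{thm:entropy}
Consider CE with the entropy penalty and $C=2$. Let $X$ be uniform on $[0,1]$,
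and let $\calZ$ consist of the bounded $Z$ with $\E Z=0$. There is a law of $Y$
given $X$ such that
\[
P(\pred(Z_n)\ne\pred(\bar Z_n))\to1/2
\]
whenever $\alpha_n\to0$ and $Z_n,\bar Z_n\in\calZ$ satisfy
$R_{\alpha_n}(Z_n)\to0$ and $\bar R_{\alpha_n}(\bar Z_n)\to0$.
\end{thm}

\section{Conclusion}

A subquadratic output regularizer that dominates the loss gives asymptotical
robustness on every scale invariant family, provided the linearized loss is
symmetric. The total effect of the noise over all dyadic scales is bounded
independently of the data and the architecture, and summability is the best one
can say in this generality. Growth at infinity, which plays no role in the local
theory, separates label smoothing from the entropy penalty. These results concern
population risks and strong regularization. They do not address sampling error or
the dynamics of training.

\appendix
\section{Proofs}

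Put $Y_1=Y$ and $Y_a=\bar Y$. For $b\in\{a,1\}$ and $w\in V$ define
\[
f_{\alpha,b}(w)=(b\alpha)^{-2}\E[l_\alpha(b\alpha w,Y_b)\mid X],\qquad
f_\star(w)=\E[\hat l(w,Y)\mid X].
\]
We suppress the dependence on $X$, and all pointwise bounds are uniform in it. Let
$F_{\alpha,b}(W)=\E f_{\alpha,b}(W)$ and $v_{\alpha,b}=\inf_\calZ F_{\alpha,b}$.
The \emph{excess} of $W$ for $(\alpha,b)$ is $F_{\alpha,b}(W)-v_{\alpha,b}$. By
scale invariance it equals $R_\alpha(\alpha W)$ if $b=1$ and
$\bar R_\alpha(a\alpha W)$ if $b=a$. We say that $f_{\alpha,b}$ has \emph{level}
$j$ if $\alpha\in I_j$. With $\beta=2-\gamma>0$, let
\[
N_j(w)=1+4^j\varphi(2^{-j}w)=1+\min\{|w|^2,\,2^{j\beta}|w|^\gamma\}.
\]
This is nondecreasing in $j$ and in $|w|$, and equals $1+|w|^2$ for $|w|\le2^j$.

\begin{lem}\label{lem:point}
Assume (A1)--(A3). There are integers $j_0,m\ge1$, a constant $K_0\ge1$, and a
bounded nondecreasing function $\omega$ with $\omega(0)=\omega(0+)=0$, all
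depending only on $l,g,\rho$, such that the following hold with $c=1/(2K_0)$. If
$f$ has level $j$ and $f'$ has level $i$, where $j_0\le i\le j$, then
\begin{enumerate}
\item[(a)] $K_0^{-1}N_j-K_0\le f\le K_0N_j$, and hence $|f|\le K_0N_j$;
\item[(b)] $|f(w)-f_\star(w)|\le\frac12\omega(2^{-j}|w|)N_j(w)$ if $|w|\le2^j$;
\item[(c)] $|f'(w)-f(w)|\le\omega(2^{-i}|w|)N_j(w)$ for all $w$;
\item[(d)] $f'(w)-f(w)\le-cN_j(w)$ if $j\ge i+m$ and $|w|>2^{i+m}$.
\end{enumerate}
Moreover $\omega(r)\ge2K_0$ for $r>1$, and under (A4)
$\omega(r)\le K_1\min\{1,r^\nu\}$ for some $K_1$. Part (a) does not need (A2).
\end{lem}
\begin{proof}
(a) By (A1), (A3) and continuity there is $A_1\ge1$ with
$A_1^{-1}\varphi\le g\le A_1\varphi$ and $|l|\le A_1(\sqrt\varphi+\varphi)$ on $V$.
For $\alpha\le1/(4A_1^2)$ the AM--GM inequality gives
$\alpha|l|\le\varphi/(2A_1)+A_1^3\alpha^2$, so
\[
\varphi/(2A_1)-A_1^3\alpha^2\le l_\alpha\le2A_1\varphi+A_1^3\alpha^2 .
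\]
For $t=b\alpha\in[a2^{-j-1},2^{-j}]$ we have
$N_j(w)-1\le t^{-2}\varphi(tw)\le4a^{-2}(N_j(w)-1)$. Part (a) follows.

(b) Let $\omega_0(0)=0$ and
\[
\omega_0(r)=\sup_{0<|z|\le r}\Big(\max_y\frac{|l(z,y)-\langle d_y,z\rangle|}{|z|}
+\frac{|g(z)-q(z)|}{|z|^2}\Big).
\]
Since $\E[d_{Y_b}\mid X]=b\E[d_Y\mid X]$, the leading terms of $l$ and $g$
contribute exactly $f_\star$ to $f$. The remainders contribute at most
$a^{-1}\omega_0(2^{-j}|w|)(1+|w|^2)$ in absolute value. Take
$\omega(r)=2\omega_0(r)/a$ for $r\le1$, and $\omega(r)=\max\{\omega(1),2K_0\}$ for
$r>1$.

(c) If $|w|\le2^i$, apply (b) to both functions. Otherwise (a) gives
$|f'|+|f|\le2K_0N_j$.

(d) For $|w|>2^{i+m}$ we have $N_j-1\ge N_{i+m}-1=2^{m\beta}(N_i-1)$ and
$N_i\ge2$. Hence $N_i\le2^{1-m\beta}N_j$, and by (a)
\[
f'-f\le2K_0N_i-K_0^{-1}N_j\le(2^{2-m\beta}K_0-K_0^{-1})N_j .
\]
Choose $m$ with $2^{m\beta}\ge8K_0^2$.
\end{proof}

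Since $F_{\alpha,b}(0)=0$, part (a) shows that at level $j\ge j_0$
\begin{equation}\label{eq:apriori}
-K_0\le v_{\alpha,b}\le0,\qquad
\E N_j(W)\le K_0(K_0+\eps)\quad\text{if $W$ has excess }\eps .
\end{equation}
Put $B=K_0(K_0+1)$ and $\Omega=\sup\omega$. We measure the spikes of $W$ by
\[
T_j(W)=\E\big[\omega(2^{-j}|W|)N_j(W)\big].
\]

\begin{lem}\label{lem:tail}
Assume (A1)--(A3), let $\calZ$ be scale invariant and fix $b\in\{a,1\}$.
\begin{enumerate}
\item[(i)] If $\alpha_n\in I_{j_n}$, $j_n\to\infty$, and $W_n\in\calZ$ has excess
$\eps_n\to0$ for $(\alpha_n,b)$, then $T_{j_n}(W_n)\to0$.
\item[(ii)] Under (A4), if $\alpha_j\in I_j$ and $W_j\in\calZ$ has excess $\eps_j$
for $(\alpha_j,b)$, then
$\sum_{j\ge j_0}T_j(W_j)\le K_2(1+\sum_{j\ge j_0}\eps_j)$, where
$K_2=K_2(l,g,\rho)$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Suppose not, and write $v_n=v_{\alpha_n,b}$. After passing to a subsequence,
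$T_{j_n}(W_n)\ge2\sigma>0$, $\eps_n\le1$, and $v_n$ converges. Choose
$\delta\in(0,1)$ with $B\omega(\delta)\le c\sigma/(2\Omega)$, which is at most
$\sigma$. By \eqref{eq:apriori},
\begin{equation}\label{eq:spike}
\E\big[N_{j_n}(W_n);\,|W_n|>\delta2^{j_n}\big]\ge\sigma/\Omega .
\end{equation}
Thin the sequence so that $\delta2^{j_{n+1}}\ge2^{j_n+m}$. The shells
$S_k=(\delta2^{j_k},2^{j_k+m}]$ are then disjoint. So for each $n$ there is
$k\in[n,2n)$ with $\E[N_{j_{2n}}(W_{2n});|W_{2n}|\in S_k]\le B/n$. Now
$v_k\le F_{\alpha_k,b}(W_{2n})$, which we compare with
$F_{\alpha_{2n},b}(W_{2n})=v_{2n}+\eps_{2n}$. Use Lemma~\ref{lem:point}(c) below
and on $S_k$, and Lemma~\ref{lem:point}(d) with \eqref{eq:spike} above it. This
gives
\[
v_k\le v_{2n}+\eps_{2n}+B\omega(\delta)+\Omega B/n-c\sigma/\Omega .
\]
Letting $n\to\infty$ yields $0\le-c\sigma/(2\Omega)$, a contradiction.

(ii) If $\eps_j>1$ then $T_j(W_j)\le\Omega B\eps_j$ by \eqref{eq:apriori}. We
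account for these terms directly and replace the corresponding $W_j$ by elements
of excess at most $1$. So assume that all $\eps_j\le1$. Write
$v_j=v_{\alpha_j,b}$ for $j\ge j_0$, and set $v_i=-D$ for all integers $i<j_0$,
where $D=K_0+cB$. Let $\chi(r)=K_1r^\nu$ for $r\le2^m$ and $\chi(r)=-c$ for
$r>2^m$. For $j\ge j_0$ and every integer $i\le j-m$,
\begin{equation}\label{eq:compare}
v_i\le v_j+\eps_j+\E\big[N_j(W_j)\chi(2^{-i}|W_j|)\big].
\end{equation}
For $i\ge j_0$ this follows from $v_i\le F_{\alpha_i,b}(W_j)$ and
Lemma~\ref{lem:point}(c,d). For $i<j_0$ it holds because the right side is at
least $-K_0-cB$.

We will average \eqref{eq:compare} over $i=j-m-k$, $k\ge0$, with weights
$(1-\lambda)\lambda^k$, where $2^{-\nu}<\lambda<1$. Put
\[
\Psi(r)=(1-\lambda)\sum_{k\ge0}\lambda^k\chi(2^{m+k}r).
\]
Then $\Psi(0)=0$, and $\Psi(r)=-c$ for $r>1$. If $r\in I_L$ with $L\ge0$, then
\[
\Psi(r)\le(1-\lambda)K_12^{m\nu}\sum_{k=0}^L\lambda^k2^{(k-L)\nu}-c\lambda^{L+1}
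\le\lambda^L\Big[\frac{(1-\lambda)K_12^{m\nu}}{1-(\lambda2^\nu)^{-1}}-c\lambda\Big].
\]
The bracket tends to $-c$ as $\lambda\to1$. Fix $\lambda$ so that it is at most
$-c/2$. Since $\lambda^L\ge2^{-L\nu}\ge r^\nu$, we obtain for all $r\ge0$
\[
\Psi(r)\le-\frac c2\min\{1,r^\nu\}\le-\frac{c}{2K_1}\omega(r).
\]
The average of \eqref{eq:compare} therefore gives
\[
\frac{c}{2K_1}T_j(W_j)\le\eps_j+(1-\lambda)\sum_{k\ge0}\lambda^k(v_j-v_{j-m-k}).
\]
All $v_i$ lie in $[-D,0]$, so by telescoping
$\sum_{j=j_0}^n(v_j-v_{j-d})\le dD$ for all $d\ge1$ and $n\ge j_0$. Hence
\[
\frac{c}{2K_1}\sum_{j=j_0}^nT_j(W_j)\le\sum_{j=j_0}^n\eps_j
+D\Big(m+\frac{\lambda}{1-\lambda}\Big).\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\alpha\in I_j$ and $\{b,b'\}=\{a,1\}$. Let $W\in\calZ$ have excess $\eps$ for
$(\alpha,b)$, and let $W'\in\calZ$ have excess $\eps'$ for $(\alpha,b')$.
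Lemma~\ref{lem:point}(c) with $i=j$ gives $|F_{\alpha,a}-F_{\alpha,1}|\le T_j$.
Since $F_{\alpha,b}(W)\le F_{\alpha,b}(W')+\eps$, we get
\begin{equation}\label{eq:transfer}
F_{\alpha,b'}(W)-v_{\alpha,b'}\le\eps+\eps'+T_j(W)+T_j(W').
\end{equation}
For both directions of (i), take $W_n=\bar Z_n/(a\alpha_n)$, choose $W_n'$ with
$\eps_n'\le1/n$, and apply Lemma~\ref{lem:tail}(i) to both sequences. For (ii),
take $b=a$ and $W_j=\bar Z_j/(a\alpha_j)$, choose $W_j'$ with $\eps_j'\le2^{-j}$,
and apply Lemma~\ref{lem:tail}(ii) to both sequences.

For (iii), let $f=f_{\alpha_j,1}$ and $e(w)=\omega(2^{-j}|w|)N_j(w)$, which is
nondecreasing in $|w|$. For $w,w'\in V$ put $e^*=\max\{e(w),e(w')\}$ and
$\Delta=f(w)+f(w')-2f(\frac{w+w'}2)$. If $|w|,|w'|\le2^j$, then
Lemma~\ref{lem:point}(b) gives $\Delta\ge\frac12q(w-w')-2e^*$. Otherwise
$e^*\ge2K_0\max\{N_j(w),N_j(w')\}\ge1$, and Lemma~\ref{lem:point}(a) gives
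$\Delta\ge-2e^*$. In both cases
\[
\min\{1,\tfrac12q(w-w')\}\le\Delta+3e^* .
\]
Substitute $W_j=\bar Z_j/(a\alpha_j)$ and $W_j'=Z_j/\alpha_j$. Their midpoint is
in $\calZ$, so
\[
\E\min\{1,\tfrac12q(W_j-W_j')\}\le R_{\alpha_j}(\bar Z_j/a)+R_{\alpha_j}(Z_j)
+3T_j(W_j)+3T_j(W_j').
\]
Sum over $j$, using (ii), Lemma~\ref{lem:tail}(ii) and the positive definiteness
of $q$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}
\begin{proof}
Write $f_n,F_n,v_n$ for the objects at $(\alpha_n,b)$, and $j_n$ for their level.
For large $n$ we have $\E N_{j_n}(W_n)\le B$. We will use that
$\varphi(z+z')\le4\varphi(z)+4\varphi(z')$.

Let $U\in\calZ^\star$, and take $Z_k\in\calZ$ with $\E\varphi(Z_k-U)\to0$. Then
$Z_k\to U$ in probability and the $\varphi(Z_k)$ are uniformly integrable. As
$|f_n|\le K_0(1+4^{j_n}\varphi)$, Vitali's theorem gives $F_n(Z_k)\to F_n(U)$ for
fixed $n$, so $v_n\le F_n(U)$. By Lemma~\ref{lem:point}(a,b) and dominated
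convergence, $F_n(U)\to Q(U)$. Hence
\begin{equation}\label{eq:limsup}
\limsup_nv_n\le\inf_{\calZ^\star}Q .
\end{equation}

Let $U_n=W_n\mathbf 1\{|W_n|\le2^{j_n/2}\}$. For $|w|>2^{j_n/2}$ we have
$N_{j_n}(w)\ge2^{\beta j_n/2}\varphi(w)$, and $f_n(w)\ge0$ when $n$ is large.
Together with Lemma~\ref{lem:point}(b) this gives
\begin{equation}\label{eq:trunc}
\|U_n\|_{L^2}^2\le B,\qquad \E\varphi(W_n-U_n)\le B2^{-\beta j_n/2},\qquad
Q(U_n)\le v_n+o(1).
\end{equation}
Suppose that along a subsequence $U_n\to U$ weakly in $L^2$, and that
$U\in\calZ^\star$. By weak lower semicontinuity of $Q$, \eqref{eq:limsup} and
\eqref{eq:trunc}, we get $U\in\mathcal M$ and $Q(U_n)\to Q(U)$. Then
$\E q(U_n)\to\E q(U)$, so $U_n\to U$ in norm and $W_n\to U$ in probability.

(i) If $W_n\to U$ in probability along a subsequence, so does $U_n$. Since $U_n$
is bounded in $L^2$ and $\gamma<2$, we have $U\in L^2$, $U_n\to U$ weakly, and
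$\E\varphi(U_n-U)\to0$. By \eqref{eq:trunc}, $U\in\calZ^\star$, and so
$U\in\mathcal M$.

(ii) Any subsequence has a further one along which $j_n$ is strictly increasing
and $U_n$ converges weakly to some $U$. By Mazur's lemma there are convex
combinations of $(U_k)_{k\ge n}$ that converge to $U$ in $L^2$ as $n\to\infty$.
The same combinations of the $W_k$ lie in $\calZ$. The value of $\varphi$ at a
convex combination is at most the sum of its values at the terms. So the
difference of the two combinations has
$\E\varphi\le\sum_{k\ge n}B2^{-\beta j_k/2}\to0$. Thus $U\in\calZ^\star$, so
$U\in\mathcal M$ and $W_n\to U$ in probability along the subsequence. As
$\calZ^\star$ is convex and $Q$ is strictly convex, $\mathcal M$ is one point and
the whole sequence converges.

(iii) By \eqref{eq:trunc}, $W_n$ is bounded in probability. On a finite
dimensional space the topology of convergence in probability is the norm
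topology. So $(W_n)$ is relatively compact in $L^2$, and (i) applies.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:rate}}
\begin{proof}
The hypotheses give $|f_{\alpha,b}(w)-f_\star(w)|\le A\alpha(|w|^2+|w|^3)$, with
no cubic term if $g=q$. We claim that $F_{\alpha,b}(W)\le1$ bounds $\|W\|_{L^2}$
by a constant for $W\in\calZ$. If $g=q$ and $\alpha$ is small, this is immediate.

In the other case $l\ge-A'\min\{1,|z|\}$ for some $A'$, so
$l_\alpha\ge\min\{1,|z|^2\}/(2A)-AA'^2\alpha^2/2$. Hence
$\E\min\{|W|^2,\alpha^{-2}\}\le B'$ for a constant $B'$. If
$\|W\|_{L^2}^2>2B'$, shrink $W$ until equality holds, which preserves this bound.
From $\min\{x^2,\alpha^{-2}\}\ge x^2-\alpha x^3$ we get
$B'\ge2B'-\alpha\kappa^3(2B')^{3/2}$. This is false when $\kappa^3\alpha$ is
small, which proves the claim.

So $|F_{\alpha,a}(W)-F_{\alpha,1}(W)|=O(\kappa^3\alpha)$ for every $W$ with excess
at most $1$ in either problem. Now argue as for \eqref{eq:transfer} and let
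$\eps'\to0$.
\end{proof}

In the binary examples below we write $z=(\zeta,-\zeta)$, name the classes $+1$
and $-1$, and put $\mu=\E[Y\mid X]$, so that $\E[\bar Y\mid X]=a\mu$. The
prediction is $+1$ exactly when $\zeta\ge0$. The MUH loss is $-y\zeta$, and CE is
$\psi(\zeta)-y\zeta$ with $\psi=\log\cosh$.

\subsection*{Proof of Theorem \ref{thm:needed}}
\begin{proof}
(i) Say $d_1\ne d_2$. Let $X=Y$ be uniform on $\{1,2\}$, and put
$\Lambda_b(W)=\E\langle d_{Y_b},W\rangle$. With $\bar d=\frac1C\sum_yd_y$,
\[
\Lambda_a(W)=a\Lambda_1(W)+(1-a)\E\langle\bar d,W\rangle .
\]
Since $d_Y$ is not constant and $\bar d\ne0$, the functionals $\Lambda_1$ and
$\Lambda_a$ are linearly independent. So the open set $\{\Lambda_1<0<\Lambda_a\}$
is nonempty, and it contains a $W$ each of whose two values has distinct
coordinates. Take $\calZ=\R W$. By (A1),
$F_{\alpha,b}(sW)\to s\Lambda_b(W)/b+s^2\E q(W)$ locally uniformly in $s$. If the
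excess of $s_nW$ tends to $0$, then $s_n$ is bounded by \eqref{eq:apriori}, so it
tends to the minimizer of this quadratic. That minimizer is positive for $b=1$ and
negative for $b=a$. The two predictions eventually differ almost surely.

(ii) Let $S=(a^{1/2},a^{-1/2})$. Take a smooth $\xi:\R\to[0,1]$ with compact
support in $S$ and $\xi(1)=1$. Take a smooth convex $h\ge0$ that vanishes on
$[-1,1]$ and is comparable to $|\zeta|^\gamma$ at infinity. Put
\[
g(\zeta)=\tfrac12\zeta^2(1-\eta\xi(\zeta))+h(\zeta).
\]
Here $\eta\in(0,\frac12)$ is so small that $g$ is strongly convex, and that
$(1-\eta)s^2-s/2<-1/16$ implies $4s\in S$.

Let $H_k=a^{-2k}$. The inputs $x,x',x_1,x_2,\dots$ have masses
$p/2,p/2,pH_1^{-2},pH_2^{-2},\dots$, where $p$ normalizes the total. Define
$u\in(0,\frac12)$ by $u^2/2=1/16+\eta/64$, and set $\mu(x)=\frac12+u$,
$\mu(x')=\frac12-u$ and $\mu(x_k)=0$. Let $\calZ$ be the union of the rays
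generated by
\[
W_0=\mathbf 1_x-\mathbf 1_{x'},\qquad
W_k=\mathbf 1_x+\mathbf 1_{x'}+H_k\mathbf 1_{x_k}\quad(k\ge1).
\]
Since $g\ge\zeta^2/4$, $F_{\alpha,b}(sW_k)$ can be negative only for $s\le2$. For
such $s$ and small $t=b\alpha$,
\[
\frac{F_{\alpha,b}(sW_0)}p=\frac{s^2}2-us,\qquad
\frac{F_{\alpha,b}(sW_k)}p=\frac{s^2}2-\frac s2+\frac{g(tH_ks)}{(tH_k)^2}.
\]
The first expression has minimum $-1/16-\eta/64$. Let $\alpha_n=4/H_n$. For $b=1$,
$k=n$ and $s=1/4$, the second equals $-1/16-\eta/32$. For $b=a$ it is never below
$-1/16$. Indeed, such a value would force $4s\in S$. Then
$tH_ks=4s\,a^{1+2(n-k)}\notin S$, so the value would be at least
$s^2-s/2\ge-1/16$.

Thus clean approximate minimizers are eventually positive multiples of some $W_k$
with $k\ge1$, and noisy ones are positive multiples of $W_0$. Their predictions
differ at $x'$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}
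\begin{proof}
Choose $\tau\in(0,1)$ with
\begin{equation}\label{eq:tau}
\tanh(1-\tau)<\tau<a^{-1}\tanh(a(1-\tau)).
\end{equation}
By strict concavity of $\tanh$ on $[0,\infty)$, any $\tau$ slightly above the root
of $\tau=\tanh(1-\tau)$ will do. For each $k\ge1$ take a block of three inputs
$x_k,x_k',x_k''$ with masses $\pi_k,\pi_k,4^{-k}\pi_k$ that sum to $p_k$, so
$\pi_k\ge p_k/3$. Let $\mu$ take the values $1,\tau,0$ on them. Let $\calZ$ consist
of all square integrable $\zeta$ with
$\zeta(x_k'')=2^k(\zeta(x_k)+\zeta(x_k'))$ for every $k$.

Write $s=\zeta(x_k)$, $r=\zeta(x_k')$, $H=2^k$ and $t=b\alpha/(1+\alpha)<1$. Block
$k$ contributes $(1+\alpha)\pi_kG_{t,H}(s,r)$ to the risk, where
\[
G_{t,H}(s,r)=\psi(s)-ts+\psi(r)-t\tau r+H^{-2}\psi(H(s+r)).
\]
This function is strictly convex, and the set $\{G_{t,H}\le0\}$ is bounded
uniformly in $H$. So the blockwise minimizers form a square integrable function,
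which is the unique minimizer on $\calZ$. They satisfy
\[
\tanh s=\tanh r+t(1-\tau),\qquad t\tau=\tanh r+H^{-1}\tanh(H(s+r)).
\]
The first equation gives $s>r$, and then the second gives $s>0$. The first also
makes $s$ an increasing function of $r$, so the right side of the second is
strictly increasing in $r$. Comparing with its value at $r=0$ shows that $r$ has
the sign of
\[
\Gamma_H(t)=\tau-\frac{\tanh\big(H\artanh(t(1-\tau))\big)}{Ht}.
\]
The function $x\mapsto\tanh(H\artanh x)$ vanishes at $0$ and is concave on
$[0,1)$, since its derivative at $x=\tanh u$ is $H\cosh^2u/\cosh^2(Hu)$, which
decreases in $u\ge0$. Hence $\Gamma_H$ is nondecreasing in $t$.

(i) Both minimizers predict $+1$ at every $x_k$, and the prediction at $x_k''$
does not affect the accuracy. At $x_k'$ the better prediction is $+1$. By
monotonicity of $\Gamma_H$, the clean minimizer makes it whenever the noisy one
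does. For $\alpha=2^{-j}$ and $H=2^j$,
\[
\Gamma_H(t)\to\tau-b^{-1}\tanh(b(1-\tau))\qquad(j\to\infty).
\]
By \eqref{eq:tau}, for large $j$ the clean minimizer predicts $+1$ at $x_j'$ and
the noisy one predicts $-1$. The accuracies differ by at least
$\tau\pi_j\ge\tau p_j/3$.

(ii) For $b=1$, $\alpha=2^{-j}$ and $H=2^j$, the convex functions
$\alpha^{-2}G_{t,H}(\alpha s,\alpha r)$ converge locally uniformly to
\[
\tfrac12s^2-s+\tfrac12r^2-\tau r+\psi(s+r).
\]
This limit is strictly convex. Its minimizer solves $\tau=r+\tanh(2r+1-\tau)$, so
it has $r>0$ by \eqref{eq:tau}. Fix a closed disc in $\{r>0\}$ centered at this
minimizer. For large $j$, the values of the functions on its boundary exceed the
value at the center by a constant $c'>0$. By convexity the same holds outside the
disc. Any $Z$ that predicts $-1$ at $x_j'$ therefore has
$R_\alpha(Z)\ge c'\pi_j$, because the other blocks contribute nonnegative excess.
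All constants and thresholds here depend only on $\rho$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:entropy}}
\begin{proof}
Here $g(\zeta)=\zeta\tanh\zeta-\psi(\zeta)$. It is even, increasing in $|\zeta|$,
at most $\log2$, and asymptotic to $\zeta^2/2$ at $0$. Choose
$\bar\mu\in(0,\frac12)$ with $a(1+\bar\mu)\le1$. Let $\mu$ take the values $1$,
$-1$ and $\bar\mu/2$ on sets of measure $\frac14+\frac38\bar\mu$,
$\frac14-\frac38\bar\mu$ and $\frac12$. Then $\E\mu=\bar\mu$. Put
\[
h_\alpha(w,u)=\alpha^{-2}\big(\alpha\psi(\alpha w)+g(\alpha w)\big)-uw .
\]
For $W\in\calZ$, the clean risk of $\alpha W$ is $\alpha^2\E h_\alpha(W,u)$ with
$u=\mu$. Since $\E W=0$, the noisy risk is the same expression with
$u=a(\mu-\bar\mu)$. In both cases $|u|\le1$.

Uniformly in $w\in\R$ and $|u|\le1$,
\begin{equation}\label{eq:h}
h_\alpha(w,u)\ge-\tfrac12u^2+\tfrac12\min\{1,(w-u)^2\}-o(1).
\end{equation}
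Indeed, $h_\alpha\to w^2/2-uw$ uniformly for bounded $w$. For $|w|\le1/\alpha$ we
have $h_\alpha\ge c'w^2-|w|$ with a constant $c'>0$, and this exceeds $1$ outside a
fixed bounded set. For $|w|>1/\alpha$, the bound $\psi(\zeta)\ge|\zeta|-\log2$
gives $h_\alpha\ge(g(1)-\alpha\log2)/\alpha^2\to\infty$.

In both problems $\inf_\calZ\E h_\alpha(W,u)\le-\frac12\E u^2+o(1)$. In the noisy
problem take $W=u$, which has mean zero. In the clean problem take
$W=\mu-\bar\mu\alpha^{-3}\mathbf 1_S$, where $S\subseteq\{\mu=-1\}$ has measure
$\alpha^3$. Since $\psi(\zeta)+\zeta\le0$ for $\zeta\le0$, we have
$h_\alpha(w,-1)\le\alpha^{-2}\log2$ for $w\le0$. So $S$ contributes at most
$\alpha\log2$.

By \eqref{eq:h}, $Z_n/\alpha_n\to\mu$ and $\bar Z_n/\alpha_n\to a(\mu-\bar\mu)$ in
probability. These limits never vanish, and they have opposite signs exactly on
$\{\mu=\bar\mu/2\}$, which has measure $1/2$.
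\end{proof}

\end{document}
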